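# Padded time series, asymptotic linearity of the global alignment kernel, and validity of soft-DTW divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the ground costs for which the soft dynamic time warping (soft-DTW) divergence is non-negative. For any symmetric cost $c$ on any set, and any temperature $\gamma$, non-negativity is equivalent to positive semi-definiteness of the global alignment kernel, and both are equivalent to positive semi-definiteness of $1/(1+e^{c/\gamma})$. The sufficient condition found by Cuturi, Vert, Birkenes and Matsui in 2007 is therefore also necessary. The proof uses a large-bandwidth limit in which constant padding of the series takes the place of the bandwidth. We then apply the criterion to standard costs. Euclidean distance gives a valid divergence in every dimension, and Manhattan distance does so exactly in dimensions one and two. No constant warping penalty repairs the squared Euclidean cost. The pseudo-Huber cost of scale $\delta$ is valid at all temperatures exactly when each non-diagonal step is charged at least $\delta/2$, which yields a real-analytic divergence for every temperature and dimension.

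## 1 Introduction

If $c(a,b)$ is the cost of matching two observations, dynamic time warping (DTW) [1] compares two time series by minimizing total cost over their monotone alignments. Replacing the minimum by a sum of exponentials at temperature $\gamma$ gives the global alignment kernel $K$ [2], and $-\gamma\log K$ is the soft-DTW loss [3]. Subtracting two self-comparison terms gives the soft-DTW divergence $D$ [4], which vanishes when the series agree. These constructions are used in speech recognition [2] and in the averaging, prediction and classification of time series [3], [4], [5].

Two positivity properties matter. Kernel methods require $K$ to be positive semi-definite (PSD). A loss should satisfy $D\ge0$, since otherwise a wrong prediction can score better than the correct one. The second property looks much weaker than the first, as it involves only $2\times2$ Gram matrices. Both hold if the kernel $\chi=1/(1+e^{c/\gamma})$ on single observations is PSD [2]. Exactly which costs have either property has remained open.

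#### Contribution of the present paper

We prove that each of the two properties holds if and only if $\chi$ is PSD (Theorem 2). For smooth costs that are minimal along the diagonal, the same condition is necessary even for every series to be a local minimizer of its own loss (Theorem 3). We use the criterion to decide validity for standard costs, with and without warping penalties (Theorem 4).

The method resembles that of Alvarez [6], who shows that a Gaussian Gram matrix of large bandwidth, once centered and rescaled, has the metric structure of a linear kernel. We create the same situation for $K$ at fixed temperature. Surrounding each series by $N$ copies of a fixed observation flattens the normalized Gram matrix, as a bandwidth of order $N^{1/4}$ would. On series made of widely separated blocks, the limit kernel is linear in the block counts. For such a kernel, non-negativity of all squared distances amounts to positive semi-definiteness.

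#### Related work

The sufficient condition, and the expansion of $K$ that we start from, are due to Cuturi, Vert, Birkenes and Matsui [2]. Cuturi [5] studies the condition further. Blondel, Mensch and Vert [4] use it for a log-corrected quadratic cost and for the absolute value in dimension one. They conjectured that $D\ge0$ for the squared Euclidean cost.

That conjecture was recently disproved in [7], and we do not claim its refutation. The authors of [7] also consider how close a prediction with negative loss can be to its target, and ask whether changing the cost helps. Their introduction announces that failure persists for smooth even costs with a positive quadratic term when temperature shrinks with squared amplitude, and that no nonzero smooth cost on the line works at all temperatures. They also treat a "sharp" variant of $D$, which we do not consider. Our criterion decides every symmetric cost at every individual temperature. We are not aware of an earlier necessary and sufficient condition.

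Additive warping penalties are studied in [8]. Our passage from pairwise distances to positive semi-definiteness resembles the familiar one for energy distances between measures [9]. The work here lies in finding a linear structure on series that permits it.

## 2 Background

### 2.1 The global alignment kernel and the soft-DTW divergence

Let $\mathcal X$ be a non-empty set, let $c:\mathcal X\times\mathcal X\to\mathbb R$ be symmetric, and let $\gamma>0$. Put
$$k=e^{-c/\gamma},\qquad \chi=\frac{k}{1+k}.$$
A *series* is a non-empty finite word $x=x_1\cdots x_m$ over $\mathcal X$, of length $|x|=m$. Juxtaposition denotes concatenation, and $a^m$ is the constant series of length $m$.

An *alignment* of $x$ and $y$ is a lattice path $\pi$ from $(1,1)$ to $(|x|,|y|)$ with steps $(1,0)$, $(0,1)$, $(1,1)$. Define
$$K(x,y)=\sum_\pi\prod_{(i,j)\in\pi}k(x_i,y_j),\tag{1}$$
$$D(x,y)=\frac\gamma2\big[\log K(x,x)+\log K(y,y)-2\log K(x,y)\big].\tag{2}$$

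We call $c$ *regular* if $c(a,a)$ has a constant value $c_0$ and $c(a,b)\ge c_0$ for all $a,b$. It is *strictly regular* if also $c(a,b)>c_0$ for $a\ne b$. We call $D$ *valid* if $D\ge0$, with equality only when $x=y$.

An alignment with $\ell$ cells has $2\ell-|x|-|y|$ non-diagonal steps. Adding a constant $p$ to $c$ therefore has the same effect on $D$ as charging a *warping penalty* of $p/2$ per non-diagonal step.

A *stretching* of $x$ is a choice of positive integers $r_1,\dots,r_m$, and produces the word $x_1^{r_1}\cdots x_m^{r_m}$.

**Theorem 1.** *(From Theorem 1 of [2] and its proof.) Summing over all pairs of stretchings $X$ of $x$ and $Y$ of $y$ with $|X|=|Y|$,*
$$K(x,y)=\sum_{X,Y}\ \prod_{l}\chi(X_l,Y_l).\tag{3}$$
*If $\chi$ is PSD, with feature map $\phi$ into $\mathcal H$, then $K$ is PSD, with feature map $\Psi(x)=\sum_X\bigotimes_l\phi(X_l)$ into $\bigoplus_{\ell\ge1}\mathcal H^{\otimes\ell}$.*

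Eq. 3 needs no definiteness assumption. A pair of stretchings of equal length corresponds bijectively to an alignment with a positive multiplicity on each cell, and $\sum_{j\ge1}\chi^j=k$.

### 2.2 The large-bandwidth limit

Let $K_{G(\sigma)}$ be the Gram matrix of $e^{-|a-b|^2/2\sigma^2}$ on a finite data set, let $K_{\rm lin}$ be the linear Gram matrix, and let $H$ be the centering matrix. The analysis in [6] rests on the expansion
$$\sigma^2HK_{G(\sigma)}H=HK_{\rm lin}H+O(\sigma^{-2}).\tag{4}$$
Thus rescaled squared feature distances converge to those of a linear kernel. Lemmas 1 and 2 below are the counterpart of Eq. 4 for $K$.

## 3 Results

We first compute the limit of $K$ under padding, and show that the limit kernel is additive over separated blocks. We then recover $\chi$ from the limit kernel and deduce Theorems 2 and 3.

In sections 3.1–3.3, all series take values in a set $S\subseteq\mathcal X$ with a distinguished point $o$ such that
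$$\chi(a,b)\le\chi(o,o)\quad\text{for all }a,b\in S.\tag{5}$$
Put $\tau=\sqrt{\chi(o,o)}\in(0,1)$, $\lambda=\tau/(1-\tau)$, and $w=\chi/\tau^2$. Then $0<w\le1$ and $w(o,o)=1$.

### 3.1 Padding as a large-bandwidth limit

A *random stretching* has independent repetition numbers with $\Pr(r_i=j)=(1-\tau)\tau^{j-1}$. A given stretching $X$ of $x$ then has probability $\lambda^{-|x|}\tau^{|X|}$, so Eq. 3 becomes
$$K(x,y)=\lambda^{|x|+|y|}\ \mathbb E\Big[\mathbf 1_{|X|=|Y|}\prod_l w(X_l,Y_l)\Big].\tag{6}$$
The stretchings of the two arguments are always independent, even if the arguments coincide.

Extend any word $U$ to $\mathbb Z$ by setting $U_l=o$ outside $1\le l\le|U|$. Define
$$f(U)=\prod_l w(U_l,o),\qquad R_h(U,V)=\prod_{l\in\mathbb Z}w(U_l,V_{l-h}),$$
$$g(U,V)=\sum_{h\in\mathbb Z}\big[R_h(U,V)-f(U)f(V)\big].\tag{7}$$
A summand in Eq. 7 vanishes unless the two words overlap at offset $h$, that is, unless $-|V|<h<|U|$. Each summand has absolute value at most $1$. Hence $|g(U,V)|\le|U|+|V|$.

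For series $u,v$ with random stretchings $U,V$, put
$$F(u)=\mathbb E f(U),\qquad G(u,v)=\mathbb E\,g(U,V),\qquad B(u,v)=\frac{G(u,v)}{F(u)F(v)}.$$
The following properties are immediate from the definitions:

- $F$ is positive and multiplicative under concatenation, and $F(o)=1$.
- $B$ is symmetric, and $B(o^m,v)=0$.
- Appending copies of $o$ to either argument does not change $B$.

**Lemma 1.** *Write $u_N=o^Nu\,o^N$. There are positive numbers $C_N$ and $\epsilon_N\asymp N^{-1/2}$, depending only on $N$ and $\tau$, such that for fixed $u,v$,*
$$\frac{K(u_N,v_N)}{C_N\,\lambda^{|u|+|v|}F(u)F(v)}=1+\epsilon_NB(u,v)+O(1/N).\tag{8}$$
*Consequently,*
$$\lim_{N\to\infty}\frac{D(u_N,v_N)}{\epsilon_N}=\frac\gamma2\big[B(u,u)+B(v,v)-2B(u,v)\big].\tag{9}$$

*Proof of Lemma 1:* The random stretchings of $u_N$ and $v_N$ are $o^IUo^J$ and $o^{I'}Vo^{J'}$, where $I,J,I',J'$ are independent sums of $N$ repetition numbers. Let $q_N(h)=\Pr(I'-I=h)$ and $\Delta=|V|-|U|$.

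If $I'-I=h$, the two words have equal length exactly when $J-J'=h+\Delta$. The product in Eq. 6 is then $R_h(U,V)$. Therefore
$$K(u_N,v_N)=\lambda^{4N+|u|+|v|}\ \mathbb E\sum_h q_N(h)\,q_N(h+\Delta)\,R_h(U,V).\tag{10}$$

Fourier inversion gives
$$q_N(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\mu(\theta)^N\cos(h\theta)\,d\theta,\qquad
\mu(\theta)=\big|\mathbb Ee^{i\theta r_1}\big|^2=\Big(1+\frac{4\tau\sin^2(\theta/2)}{(1-\tau)^2}\Big)^{-1}.$$
On $[-\pi,\pi]$, the function $\mu$ lies between $e^{-c_1\theta^2}$ and $e^{-c_2\theta^2}$ for some $c_1,c_2>0$. Since $1-\cos h\theta\le h^2\theta^2/2$, it follows that
$$q_N(0)\asymp N^{-1/2},\qquad 0\le1-\frac{q_N(h)}{q_N(0)}\le\min\Big(1,\frac{Ch^2}N\Big)\quad\text{for all }h.\tag{11}$$

Let $T=|U|+|V|$, and write $R_h$ as $f(U)f(V)$ plus the summand of Eq. 7. Symmetry of $q_N$ gives $\sum_hq_N(h)q_N(h+\Delta)=q_{2N}(\Delta)$. There are at most $T$ overlapping offsets, and each satisfies $|h|\le T$ and $|h+\Delta|\le T$. By Eq. 11, the sum in Eq. 10 equals
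$$q_{2N}(0)\big[f(U)f(V)+O(T^2/N)\big]+q_N(0)^2\big[g(U,V)+O(T^3/N)\big].$$
All moments of $T$ are finite. Taking expectations gives Eq. 8, with $C_N=\lambda^{4N}q_{2N}(0)$ and $\epsilon_N=q_N(0)^2/q_{2N}(0)$.

Finally, take logarithms in Eq. 8. The normalizing factors cancel in Eq. 2, and $1/N=o(\epsilon_N)$. Eq. 9 follows. $\Box$

### 3.2 Asymptotic linearity of the limit kernel

**Lemma 2.** *Fix series $u^{(1)},\dots,u^{(M)}$ and $v^{(1)},\dots,v^{(M')}$, called blocks. Let $u(L)=u^{(1)}o^Lu^{(2)}\cdots o^Lu^{(M)}$, and define $v(L)$ likewise. Then, as $L\to\infty$,*
$$B\big(u(L),v(L)\big)=\sum_{i,j}B\big(u^{(i)},v^{(j)}\big)+O(L^{-1/2}).\tag{12}$$

*Proof of Lemma 2:* Let $U,V$ be random stretchings of $u(L),v(L)$. Condition on the stretched blocks $U^{(i)},V^{(j)}$, and let $T$ be their total length. The lengths of the stretched gaps are independent. Each takes any given value with probability at most $\frac1{2\pi}\int_{-\pi}^{\pi}\mu^{L/2}=O(L^{-1/2})$.

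Let $s_i$ be the number of letters before $U^{(i)}$ in $U$, and let $s'_j$ be the number before $V^{(j)}$ in $V$. At offset $h$, these two blocks have relative offset $h_{ij}=h+s'_j-s_i$. They overlap exactly when $h$ belongs to
$$H_{ij}=\{h:\ -|V^{(j)}|<h_{ij}<|U^{(i)}|\}.$$

Suppose that $H_{ij}$ meets $H_{i'j'}$, where $(i,j)\ne(i',j')$. Then
$$\big|(s_i-s_{i'})-(s'_j-s'_{j'})\big|<2T.$$
The expression inside the absolute value contains some gap length with coefficient $\pm1$. Conditioning on all other gaps bounds the probability of this event by $O(TL^{-1/2})$. Hence the sets $H_{ij}$ are pairwise disjoint except with probability $O(TL^{-1/2})$.

When they are disjoint, at most one pair of blocks overlaps at each offset, and every other block faces only copies of $o$. In that case, for all $h$,
$$R_h(U,V)-f(U)f(V)=\sum_{i,j}\Big[R_{h_{ij}}(U^{(i)},V^{(j)})-f(U^{(i)})f(V^{(j)})\Big]\prod_{i'\ne i}f(U^{(i')})\prod_{j'\ne j}f(V^{(j')}).$$
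Whether or not the sets are disjoint, both sides are bounded by $MM'$ and vanish outside $\bigcup H_{ij}$, which has at most $MM'T$ elements. Summing over $h$ and taking expectations gives
$$G\big(u(L),v(L)\big)=\sum_{i,j}G(u^{(i)},v^{(j)})\prod_{i'\ne i}F(u^{(i')})\prod_{j'\ne j}F(v^{(j')})+O\big(L^{-1/2}\,\mathbb ET^2\big).$$
The law of $T$ does not depend on $L$. Dividing by $F(u(L))F(v(L))=\prod_iF(u^{(i)})\prod_jF(v^{(j)})$ proves Eq. 12. $\Box$

**Note.** Suppose that $S$ is open in $\mathbb R^d$ and $c$ is $C^2$. Then the error bounds in Eqs. 8 and 12 also hold, locally uniformly, for derivatives of order at most two. The variables are the entries of $u,v$ in Eq. 8, and the entries of the blocks in Eq. 12.

To see this, observe that with $o$ fixed, none of the probabilities above depends on those entries. For fixed repetition numbers, each product in the two proofs has at most $T$ non-constant factors $w(a,b)\in(0,1]$. Its first and second derivatives are therefore locally $O(T^2)$. The same estimates apply with an extra factor $T^2$ under the expectation, and $F$ is locally bounded away from zero.

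### 3.3 Recovery of $\chi$ from the limit kernel

**Lemma 3.** *If $B$ is PSD on the constant series $\{a^m: a\in S,\ m\ge1\}$, then $\chi$ is PSD on $S$.*

*Proof of Lemma 3:* The kernel $G$ is also PSD on the constant series. We undo the random stretching by taking linear combinations over $m$.

Let $\nu_m(i)$ be the probability that the stretching of $a^m$ has length $i$. Then
$$\sum_{i\ge1}\nu_m(i)z^i=\psi(z)^m,\qquad \psi(z)=\frac{(1-\tau)z}{1-\tau z}.$$
Fix $1<r<1/\tau$. The Möbius map $\psi$ sends the disc $|z|\le r$ onto a closed disc $\Omega$ with real center. Its inverse, $\zeta\mapsto\zeta/(1-\tau+\tau\zeta)$, has its pole at $\psi(\infty)\notin\Omega$. The Taylor polynomials $P_n$ of $1/(1-\tau+\tau\zeta)$ about the center of $\Omega$ are therefore real and converge uniformly on $\Omega$. Thus $\psi(z)P_n(\psi(z))\to z$ uniformly on $|z|\le r$.

Write $\zeta P_n(\zeta)=\sum_{m\ge1}t_{n,m}\zeta^m$ and $e_n=\sum_mt_{n,m}\nu_m$. Cauchy's estimates give
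$$\sup_{i\ge1}\ r^i\,|e_n(i)-\mathbf 1_{i=1}|\to0.$$
For each $n$, the following kernel on $S$ is PSD:
$$(a,b)\mapsto\sum_{m,m'}t_{n,m}t_{n,m'}\,G(a^m,b^{m'})=\sum_{i,j\ge1}e_n(i)e_n(j)\,g(a^i,b^j).$$
Since $|g(a^i,b^j)|\le i+j$, these kernels converge pointwise to
$$g(a,b)=w(a,b)-w(a,o)w(o,b).$$
Adding the rank-one kernel $w(a,o)w(o,b)$ shows that $w$, and hence $\chi$, is PSD. $\Box$

### 3.4 Characterization of non-negativity

We can now prove the main result.

**Theorem 2.** *For any symmetric cost $c$ on any set $\mathcal X$, and any $\gamma>0$, the following are equivalent.*

*(a) The kernel $\chi=1/(1+e^{c/\gamma})$ is PSD on $\mathcal X$.*

*(b) The global alignment kernel $K$ is PSD.*

*(c) $D(x,y)\ge0$ for all series $x,y$.*

*(d) $D(x,y)\ge0$ for all series $x,y$ of equal length.*

*If $c$ is strictly regular, these conditions are also equivalent to validity of $D$.*

**Notes.**

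1. On a finite alphabet, the spectrum of one $|\mathcal X|\times|\mathcal X|$ matrix decides non-negativity for series of all lengths.
2. If $c$ is regular and $\chi$ is not PSD on a finite set $S$, the proof gives pairs with $D<0$ of every sufficiently large length, using only values in $S$.

*Proof of Theorem 2:* Theorem 1 gives (a)⇒(b), the Cauchy–Schwarz inequality gives (b)⇒(c), and (c)⇒(d) is immediate.

Assume (d), and suppose that $\chi$ is not PSD on some finite $S\subseteq\mathcal X$. Applied to series of length one, (d) says that $k(a,b)^2\le k(a,a)k(b,b)$. Eq. 5 therefore holds if $o\in S$ maximizes $k(o,o)$.

By Lemma 3, there are finitely many series $z^{(i)}$ and reals $t_i$ with
$$\sum_{i,j}t_it_j\,B(z^{(i)},z^{(j)})<0.$$
By rational approximation and scaling, we may take the $t_i$ to be integers. Form $u(L)$ from $t_i$ copies of each block $z^{(i)}$ with $t_i>0$. Form $v(L)$ from $|t_i|$ copies of each block with $t_i<0$. If either list is empty, use the single block $o$, which contributes nothing to $B$. By Lemma 2,
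$$B(u(L),u(L))+B(v(L),v(L))-2B(u(L),v(L))\ \longrightarrow\ \sum_{i,j}t_it_j\,B(z^{(i)},z^{(j)}).$$

Fix $L$ for which the left side is negative. Append copies of $o$ to obtain series $u,v$ of a common length, of either desired parity. This does not change $B$. Eq. 9 now gives $D(u_N,v_N)<0$ for all large $N$, contradicting (d). Hence (d)⇒(a).

Finally, suppose that (a) holds, $c$ is strictly regular, and $D(x,y)=0$. Equality in the Cauchy–Schwarz inequality makes $\Psi(x)$ and $\Psi(y)$ proportional. Their nonzero components of lowest degree are $\bigotimes_i\phi(x_i)$ and $\bigotimes_j\phi(y_j)$. Thus $|x|=|y|$ and
$$\prod_i\chi(x_i,y_i)^2=\prod_i\chi(x_i,x_i)\,\chi(y_i,y_i).$$
Strict regularity forces $x_i=y_i$ for every $i$. $\Box$

### 3.5 Local minimality

For gradient-based training, one might ask only that every target be a local minimizer of its loss. This admits no additional smooth regular costs.

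**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^d$ be open and connected, and let $c$ be regular and $C^2$. If $\chi$ is not PSD, there is a series $x$ such that the Hessian of $y\mapsto D(x,y)$ at $y=x$ has a negative eigenvalue.*

*Proof of Theorem 3:* We assume that all these Hessians are PSD, and show that $\chi$ is PSD. By regularity, Eq. 5 holds with $S=\mathcal X$ and any $o$.

For a symmetric $C^2$ function $\ell(\theta,\theta')$, the Hessian of
$$\theta'\mapsto\ell(\theta,\theta)+\ell(\theta',\theta')-2\ell(\theta,\theta')$$
at $\theta'=\theta$ is $2\,\partial_\theta\partial_{\theta'}\ell(\theta,\theta)$. Apply this to $\ell=\log K(u(L)_N,v(L)_N)$, where $u(L)$ has blocks $a_i^{m_i}$ and $v(L)$ has blocks $b_i^{m_i}$, with $\theta=(a_i)$ and $\theta'=(b_i)$. The series depend affinely on these parameters, so $\partial_\theta\partial_{\theta'}\ell(\theta,\theta)$ is PSD.

Divide by $\epsilon_N$, let $N\to\infty$, and then let $L\to\infty$. By the Note after Lemma 2, the matrix with $d\times d$ blocks
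$$Q_{m_i,m_j}(a_i,a_j),\qquad\text{where }\ Q_{m,n}(a,b)=\partial_a\partial_b\,B(a^m,b^n),$$
is PSD for every finite list of pairs $(a_i,m_i)$.

Given such a list, join $o$ to $a_i$ by a smooth path $\eta_i:[0,1]\to\mathcal X$. Since $B(o^m,\cdot)=0$,
$$B(a_i^{m_i},a_j^{m_j})=\int_0^1\!\!\int_0^1\eta_i'(s)^T\,Q_{m_i,m_j}\big(\eta_i(s),\eta_j(t)\big)\,\eta_j'(t)\,ds\,dt.$$
Riemann sums over a common partition in $s$ and $t$ form PSD matrices in $(i,j)$, by the preceding paragraph. So $B$ is PSD on the constant series, and Lemma 3 applies. $\Box$

## 4 Evaluation on Standard Costs

### 4.1 Gaussian kernels of large bandwidth

Take $c(a,b)=|a-b|^2/2$ and $\gamma=\sigma^2$, so that $k$ is the Gaussian kernel of bandwidth $\sigma$. Eq. 4 might suggest that $D\ge0$ once $\sigma$ is large compared with the diameter of the data. Unless the observations lie on a sphere, the opposite holds.

**Corollary 1.** *If $\mathcal X\subseteq\mathbb R^d$ is not contained in any sphere, then for all sufficiently large $\sigma$ there are series over $\mathcal X$, of equal length, with $D<0$.*

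*Proof:* Translate so that $0\in\mathcal X$. The function $|a|^2$ is not affine on $\mathcal X$. Hence there are finitely supported weights $t_a$ with $\sum t_aa=0$ and $\sum t_a|a|^2\ne0$. For $w=2\chi=1-\tanh(|a-b|^2/4\sigma^2)$,
$$w(a,b)-w(a,0)w(0,b)=\frac{a\cdot b}{2\sigma^2}-\frac{|a|^2|b|^2}{16\sigma^4}+O(\sigma^{-6}).$$
The left side is a Schur complement, so it is PSD if $\chi$ is. The weights $t_a$ annihilate the linear kernel and make the next term negative. Theorem 2 completes the proof. $\Box$

### 4.2 Euclidean, Manhattan and robust costs

**Theorem 4.** *Let $\mathcal X=\mathbb R^d$ with $d\ge1$, and let $p\ge0$ and $\delta>0$.*

*(a) For $c=|a-b|^\alpha+p$ with $0<\alpha\le1$, $D$ is valid at every $\gamma$.*

*(b) For $c=\|a-b\|_1$ and any $\gamma$, $D$ is valid if and only if $d\le2$.*

*(c) For the pseudo-Huber cost $c=\sqrt{\delta^2+|a-b|^2}-\delta+p$, $D$ is valid at every $\gamma$ if and only if $p\ge\delta$.*

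*(d) Let $c$ be a continuous function of $|a-b|$ that equals $|a-b|^2/2+p$ near the diagonal. Then $D$ takes negative values at every $\gamma$. This covers the squared Euclidean and Huber costs with any warping penalty. The same conclusion holds for the cosine cost $1-a\cdot b+p$ on the unit sphere, when $d\ge2$.*

*(e) Let $c=s+\log(2-e^{-s})$, where $s=|a-b|^2/2$. Then $D$ is valid at $\gamma=1$. For $\gamma<1$ it takes negative values in every dimension. For each $\gamma>1$ it does so in all sufficiently high dimensions.*

**Notes.**

1. Taking $p=\delta$ in (c) gives a real-analytic divergence that is valid at all temperatures and in all dimensions. Here $c(a,a)=\delta$, whereas the framework of [4] requires $c(a,a)=0$. We read the impossibility result of [7] within that framework. Part (c) shows that a warping penalty escapes it.
2. The absolute value in dimension one is treated in [4], and the case $\gamma=1$ of (e) goes back to [2], [4]. Proposition 3 of [4] asserts validity of the cost in (e) for all $\gamma$. That assertion holds if the cost is multiplied by $\gamma$.

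The proof uses two classical results.

- *Schoenberg [10].* For continuous $\Lambda$ on $[0,\infty)$, the kernel $\Lambda(|a-b|^2)$ is PSD in every dimension if and only if $\Lambda$ is completely monotone, that is, the Laplace transform of a positive measure on $[0,\infty)$.
- *Lukacs [11, Theorem 7.1.1].* If a continuous, even, positive definite function on $\mathbb R$ is analytic near $0$, then its Bochner integral converges and is holomorphic on a strip $|\operatorname{Im}t|<R$. Either $R=\infty$, or $\pm iR$ are singular points.

*Proof of Theorem 4:* The costs for which validity is asserted are strictly regular. By Theorem 2, it suffices in each case to decide whether $\chi$ is PSD.

*Part (a), and sufficiency in (c).* Let $\Lambda(s)=1/(1+e^{\sqrt s})$. The product formula for $\cosh$ gives
$$-\Lambda'(s)=\frac1{8\sqrt s\,\cosh^2(\sqrt s/2)}=\frac1{8\sqrt s}\prod_{j\ge0}\Big(1+\frac{s}{\pi^2(2j+1)^2}\Big)^{-2}.$$
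Complete monotonicity is preserved by products, pointwise limits, and composition with Bernstein functions [12]. Hence $\Lambda$ is completely monotone, and so are $\Lambda(s^\alpha/\gamma^2)$ and $\Lambda((\delta^2+s)/\gamma^2)$. Schoenberg's theorem proves (a) for $p=0$, and (c) for $p=\delta$.

Adding a further constant $p'\ge0$ to a cost replaces $\chi$ by
$$\frac{\varrho\chi}{1-(1-\varrho)\chi},\qquad \varrho=e^{-p'/\gamma}.$$
This is a convergent power series in $\chi$ with non-negative coefficients, so it is PSD whenever $\chi$ is.

*Part (b).* By scaling, take $\gamma=1$, and put $\kappa(t)=1/(1+e^t)$. We use the standard reduction for functions of the $\ell_1$ norm (cf. [13]). For $\xi^2\ne\eta^2$, the Fourier transform of $\kappa(|a_1|+|a_2|)$ is
$$4\int_0^\infty\!\kappa(t)\int_0^t\cos(\xi s)\cos(\eta(t-s))\,ds\,dt=4\,\frac{A(\xi)-A(\eta)}{\xi^2-\eta^2},$$
where
$$A(\xi)=\xi\int_0^\infty\kappa(t)\sin(\xi t)\,dt=\frac12-\frac{\pi\xi}{2\sinh\pi\xi}.$$
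The last equality follows from integration by parts and the characteristic function of the logistic distribution. Since $A$ increases with $|\xi|$, the transform is non-negative. Thus $\chi$ is PSD for $d=2$, and by restriction for $d=1$.

For $d\ge3$, give the vertices of the cube $\{0,\varepsilon\}^3$ weights $\pm1$ according to parity. Since $\kappa'''(0)=1/8$, the quadratic form of $\chi$ is
$$8\big[\kappa(0)-3\kappa(\varepsilon)+3\kappa(2\varepsilon)-\kappa(3\varepsilon)\big]=-\varepsilon^3+O(\varepsilon^4).$$
This is negative for small $\varepsilon$.

*Part (d), and necessity in (c).* Restrict the cost to a line, or to a great circle. For small displacements $t$, it equals one of
$$\Gamma(t)=t^2/2+p,\qquad \Gamma(t)=1-\cos t+p,\qquad \Gamma(t)=\sqrt{\delta^2+t^2}-\delta+p.$$
These functions are holomorphic on $|\operatorname{Im}t|<R_0$, where $R_0=\infty$ in the first two cases and $R_0=\delta$ in the third. Each is real on the imaginary axis within that strip, so $1/(1+e^{\Gamma/\gamma})$ has no singularity there.

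If $\chi$ is PSD, Lukacs's theorem therefore gives $R\ge R_0$. The function $1/(1+e^{\Gamma/\gamma})$ then has no poles anywhere in the strip, so $\Gamma$ omits the value $i\pi\gamma$.

The first two functions take every complex value, which proves (d). If $p<\delta$, the third vanishes at $t=i\sqrt{\delta^2-(\delta-p)^2}$, inside the strip. By the open mapping theorem, it takes the value $i\pi\gamma$ for all small $\gamma$. This completes (c).

*Part (e).* Put $z=e^{-s}/2$ and $\beta=1/\gamma$, so that $k=(z/(1-z))^\beta$. If $\beta=1$, then $\chi=z$ is half of a Gaussian kernel.

Let $\beta>1$, and suppose that $\chi$ is PSD on a line. Its profile continues analytically along the imaginary axis, where it has the values
$$\varphi(y)=\frac1{1+(2e^{-y^2/2}-1)^\beta},\qquad |y|<y_0=\sqrt{2\log2}.$$
By Lukacs's theorem, $\varphi$ is a positive mixture of functions $\cosh(\xi y)$ on this interval, and is therefore convex. But $\varphi'(0)=0$, and $\varphi'(y)\to0$ as $y\uparrow y_0$. Convexity would make $\varphi$ constant, which it is not.

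Let $\beta<1$, and suppose that $\chi$ is PSD in arbitrarily high dimensions, hence in all. Then $\chi=\int e^{-s\xi}\,d\nu(\xi)$ for a positive measure $\nu$. As $s\to\infty$,
$$\chi=z^\beta-z^{2\beta}+o(z^{2\beta}).$$
The leading term forces $\nu([0,\beta))=0$ and $\nu(\{\beta\})=2^{-\beta}$. It follows that $\chi\ge z^\beta$, which contradicts the second term. $\Box$

## 5 Conclusions

We proved that the soft-DTW divergence is non-negative exactly when the global alignment kernel is PSD, and that both properties are decided by the kernel $1/(1+e^{c/\gamma})$ on single observations. Padding produces a linear limit like that of a Gaussian kernel of large bandwidth. In that limit, one pair of series can test any integer combination of feature vectors.

For multivariate series, the unsquared Euclidean cost gives a valid divergence at every temperature. When smoothness is required, the cost $\sqrt{\delta^2+|a-b|^2}$ gives the same guarantee with no change to the soft-DTW recursion.

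## 6 Future Work

Our proof takes two successive limits and gives no useful bound on the length of the shortest pair with $D<0$. A bound in terms of the least eigenvalue of $\chi$ would show when an invalid cost is safe for short series. It also remains to determine which powers $|a-b|^\alpha$ with $1<\alpha<2$ are valid, a question that Theorem 2 reduces to the sign of a Fourier transform.
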